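# Reading additive symbolic Markov chains backwards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an additive Markov chain remains additive if it is read in the opposite direction. The alphabet has $m$ letters, the transition probabilities are strictly positive, and the memory function is summable. We show that additivity in both directions passes to the conditional probabilities for words of every length. For $m=2$ this yields a complete list of the reversible additive chains, which consists of four explicit families. For arbitrary $m$ we find all chains that are additive in both directions and have at least $3m$ active lags. Apart from an explicit freedom at the last two lags, they are sliding Pólya urns on a coarse-grained alphabet, possibly twisted by a permutation. In particular, no additive chain with infinitely many active lags is reversible, or even additive backwards. The bound $3m$ is optimal up to a constant factor.

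## I. Introduction

A written text has a direction of reading, and a DNA strand has a chemical orientation. The entropy of a stationary sequence does not feel this direction, since the block entropies of the sequence and of its mirror image coincide. A model of the sequence, however, is usually specified in one direction only, by the probability of a symbol given the preceding ones. A model that is simple in one direction need not be simple in the other.

The additive Markov chain is one of the simplest models with long memory. Each preceding symbol contributes a separate term to the conditional probability function (CPF), as in Raftery's mixture transition model [1]. Melnik and Usatenko [2] used such chains over a finite alphabet to estimate entropy from pair correlations. Their calculation needs the CPF for words shorter than the memory, and they argue in an appendix that it is additive to first order in the correlations. Their final formula is invariant under reversal of the sequence.

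Two questions arise from this. When is the reversed chain additive? When are the CPFs for short words exactly additive? We shall see that the second question largely reduces to the first.

The closest earlier work is that of Apostolov, Mayzelis, Usatenko and Yampol'skii [3] on binary chains. They showed that additive chains of orders one and two, and unbiased chains of order three, are reversible. They also found that weakly correlated chains are reversible in the leading approximation, that irreversible chains exist from order three on, and that these are not additive backwards. The chain with a step-wise memory function [4] is another known reversible example. Reversibility of a given high-order chain can be tested by a cycle criterion [5]. We know of no classification for arbitrary order, even for two letters.

There are related rigidity theorems in other settings. Weiss [6] proved that reversible real-valued autoregressions are essentially Gaussian, and Bryc [7] studied stationary fields with linear regressions. Pólya urns have been characterized among *exchangeable* sequences by the form of their predictive rule [8,9]. We assume neither exchangeability nor reversibility, and some of the chains that we find are irreversible.

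The paper is organized as follows. We first show that additivity in both directions is inherited by short words, and derive an equation linking consecutive orders. We solve this equation for all binary chains, and then for chains over any alphabet of $m$ letters with at least $3m$ active lags. Finally we return to the short-word CPF and the entropy. Two longer arguments are given in the appendices.

## II. Additive symbolic Markov chains in two directions

Consider a stationary sequence $(a_i)_{i\in\mathbb Z}$ over an alphabet $A$ of $m\ge2$ letters, with letter probabilities $p_\alpha>0$. By a *kernel* we mean a real function $\phi(\beta,\alpha)$ on $A\times A$ whose $p$-average in either argument is zero. The sequence is an *additive chain* if
$$
P(a_0=\alpha\mid a_{-1},a_{-2},\dots)=p_\alpha\Big[1+\sum_{r\ge1}\phi_r(a_{-r},\alpha)\Big]. \tag{1}
$$
Throughout, $\sum_r\max|\phi_r|<\infty$, and the right-hand side is strictly positive for every past. All words then have positive probability, and the kernels are unique. The memory function of Ref. [2] is $F_{\alpha\beta}(r)=p_\alpha\phi_r(\beta,\alpha)$.

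A lag $r$ is *active* if $\phi_r\ne0$. The *order* $N\le\infty$ is the supremum of the active lags. We call the chain *two-way additive* if, in addition, almost surely
$$
P(a_0=\beta\mid a_1,a_2,\dots)=p_\beta\Big[1+\sum_{r\ge1}\psi_r(\beta,a_r)\Big] \tag{2}
$$
with summable kernels $\psi_r$. A reversible additive chain is two-way additive, with $\psi_r(\beta,\alpha)=\phi_r(\alpha,\beta)$. The mirror image of a chain of finite order $N$ is Markov of order $N$, so in that case $\psi_r=0$ for $r>N$.

Let $V$ be the space of vectors in $\mathbb R^A$ with zero sum, equipped with the $\ell_1$ norm. Let $e_\alpha$ be the unit vectors and put $x_i=e_{a_i}-p\in V$. Define operators on $V$ by
$$
(F_ru)(\alpha)=p_\alpha\sum_\beta u(\beta)\phi_r(\beta,\alpha),\qquad
(G_rv)(\beta)=p_\beta\sum_\alpha\psi_r(\beta,\alpha)v(\alpha).
$$
Equations (1) and (2) say that the conditional mean of $x_0$ is $\sum_rF_rx_{-r}$ given the past, and $\sum_rG_rx_r$ given the future. These operators satisfy
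$$
\sum_r\|F_r\|<1,\qquad \sum_r\|G_r\|\le1. \tag{3}
$$
Indeed, on $V$ the operator $F_r$ agrees with the nonnegative matrix $p_\alpha[\phi_r(\beta,\alpha)-\min_\gamma\phi_r(\gamma,\alpha)]$. Its sum over $\alpha$ is a number $w_r$ independent of $\beta$, so $\|F_r\|\le w_r$. Moreover, $1-\sum_rw_r$ is the sum over $\alpha$ of the minimum of (1) over all pasts, which is positive. The same argument applies to (2), whose right-hand side is nonnegative everywhere by continuity.

It also follows from (3) that kernels of finite order that make (1) positive always define a chain with letter probabilities $p$. The stationary law is unique, and $Ex_0=\sum_rF_rEx_0$ forces $Ex_0=0$.

The *approximation of order $L$* is the stationary Markov chain of order at most $L$ with the same law of $(L+1)$-words as the given sequence. In Appendix A we prove the following.

**Lemma 1.** *For a two-way additive chain of finite or infinite order, both $P(a_{L+1}\mid a_1^L)$ and $P(a_0\mid a_1^L)$ are additive for every $L$. Thus all its approximations are two-way additive.*

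We mark the kernels and operators of the approximation of order $L$ by a superscript $L$.

Fix $n\ge1$, write $y=a_1^{n-1}$, and let $P_y$ and $Q_y$ be the conditional laws of $a_0$ and $a_n$ given $y$:
$$
P_y=p+\sum_{i=1}^{n-1}G_i^{n-1}x_i,\qquad Q_y=p+\sum_{i=1}^{n-1}F_{n-i}^{n-1}x_i .
$$
Put $F=F_n^n$ and $G=G_n^n$. By additivity, the law of $a_n$ given $a_0=\beta$ and $y$ is $Q_y+F(e_\beta-P_y)$. Likewise, the law of $a_0$ given $y$ and $a_n=\alpha$ is $P_y+G(e_\alpha-Q_y)$. Comparing coefficients gives the Levinson–Whittle recursion of linear prediction [10],
$$
F_r^n=F_r^{n-1}-FG_{n-r}^{n-1},\qquad G_r^n=G_r^{n-1}-GF_{n-r}^{n-1}\qquad(0<r<n). \tag{4}
$$
The joint law of $(a_0,a_n)$ given $y$ can be computed from either side. Hence, for all $y,\beta,\alpha$,
$$
P_y(\beta)\,[F(e_\beta-P_y)](\alpha)=Q_y(\alpha)\,[G(e_\alpha-Q_y)](\beta). \tag{5}
$$
Both classifications rest on this quadratic equation.

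## III. Binary chains

Let the letters be $a_i=\pm1$, with mean $\mu$. Equation (1) becomes
$$
E(a_0\mid\text{past})=\mu+\sum_rF(r)(a_{-r}-\mu)
$$
with a scalar memory function. The covariance of a scalar sequence is even. The forward and backward coefficients of each approximation therefore solve the same nonsingular Yule–Walker system. Thus, as noted in Ref. [3], a binary chain is two-way additive exactly when it is reversible.

Let the order $N\geq1$ be finite and put $q=F(N)$, so that $0<|q|<1$. Define the *reduced* memory function $f$ by
$$
F(r)=f(r)-qf(N-r),\qquad 0<r<N. \tag{6}
$$
We identify laws on $\{\pm1\}$ with their means, and set
$$
P_y=\mu+\sum_if(i)(y_i-\mu),\qquad Q_y=\mu+\sum_if(N-i)(y_i-\mu).
$$
If the chain is reversible, Lemma 1 and Eqs. (4), (5) show that $f$ defines a reversible chain and that $P_y^2=Q_y^2$ for all $y$.

These two conditions are also sufficient. Write $E(a_N\mid a_0,y)=w_y+qa_0$. Positivity gives $|w_y|<1-|q|$, and Eq. (6) gives $Q_y=w_y+qP_y$. Since $P_y$ is the value of $Q$ at the reversed word, $\max|Q_y|<1$. Thus $f$ always defines a chain with positive transition probabilities.

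Suppose that this chain is reversible. Draw $(a_0,y)$ from it, and draw $a_N$ by the original rule. Then $(y,a_N)$ again has the law of the reduced chain, so we have constructed the stationary law of the original chain. Given $y$, the end symbols have means $P_y,Q_y$ and covariance $q(1-P_y^2)$. If $P_y^2=Q_y^2$, this law is invariant under reversal.

It remains to solve $(P_y-Q_y)(P_y+Q_y)=0$ on the cube. Put $f^\pm_i=f(i)\pm f(N-i)$. The constant term of the product vanishes by symmetry. Since $\sum|f(i)|<1$, the vanishing of its linear and quadratic terms means
$$
\mu f_i^-=0,\qquad f_i^-f_j^++f_j^-f_i^+=0\quad(i\ne j).
$$
Suppose that $f_i^-\ne0$ and that $f^+$ is not identically zero. For $j\notin\{i,N-i\}$, apply the second equation to the pairs $(i,j)$ and $(N-i,j)$. This gives $f_j^+=0$ and $f_j^-f_i^+=0$. Hence $f_i^+\ne0$ and $f_j^-=0$. The solutions are therefore:

- **(P)** $f(r)=f(N-r)$ for all $r$;
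- **(A)** $\mu=0$ and $f(r)=-f(N-r)$ for all $r$;
- **(M)** $\mu=0$ and $f$ is supported on a mirror pair $\{r,N-r\}$.

By (6), each condition holds for $f$ exactly when it holds for the restriction of $F$ to $0<r<N$. In cases (P) and (A) the two functions are proportional.

**Theorem 1.** *A binary additive chain of finite order is reversible if and only if it belongs to one of the following families. Here $r,t,s,K$ are positive integers.*

1. *$F$ is supported on $\{s,2s,\dots,Ks\}$, and $F(js)=\lambda$ for $j<K$.*
2. *$\mu=0$, $F$ is supported on $\{s,2s,\dots,Ks\}$, and $F(js)=(-1)^j\lambda$ for $j<K$.*
3. *$\mu=0$ and $F$ is supported on $\{r,t,r+t\}$.*
4. *$\mu=0$, $F$ is supported on $\{s,2s,3s,4s\}$, and $F(s)=F(3s)$.*

*All the values that are not specified are arbitrary, subject to positivity.*

*Proof.* We use induction on $N$, starting from the independent sequence. Note that any two lags $r<t$ fit into family 3 as part of $\{r,t-r,t\}$. Each listed function satisfies (P), (A) or (M). Reduction preserves families 1, 2 and 3, and sends family 4 to family 3. This proves sufficiency.

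Conversely, let $f$ be in the list and satisfy one of the three conditions. Under (M), $F$ is in family 3. Under (P) or (A), either $f=0$ and $F$ is in family 1, or $N$ is the sum of the smallest and largest active lags of $f$.

If $f$ has one active lag, $F$ is in family 1. If it has two, $F$ is in family 3 when $\mu=0$. When $\mu\neq0$, $f$ is in family 1 and satisfies (P), so $F$ is in family 1.

Now let $f$ have at least three active lags.

- If $f$ is in family 1, then (A) is impossible, and (P) makes all its active values equal. So $F$ is in family 1. The substitution $f(js)\mapsto(-1)^jf(js)$ treats family 2 in the same way.
- If $f$ is in family 3, the symmetry of its support forces it to be $\{s,2s,3s\}$. The middle value is nonzero, so (P) holds and $F$ is in family 4.
- Otherwise the values of $f$ at $s,2s,3s,4s$ are $(b,c,b,d)$ with $bd\ne0$. Then $N=5s$ and $c=d=\pm b$, so $F$ is in family 1 or 2. ∎

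For example, every unbiased chain with two active lags is reversible, whatever the lags are. A positive memory function that decreases strictly on $1\le r\le N$, with $N\ge4$, never gives a reversible chain.

## IV. Chains with many active lags

We return to an arbitrary alphabet. The following set of pairs of letters will control the last kernel:
$$
E_n=\{(\beta,\alpha):\ \psi_i(\beta,\gamma)=\phi_{n-i}(\gamma,\alpha)\ \text{ for all }\gamma\in A,\ 0<i<n\}. \tag{7}
$$

**Lemma 2.** *Let a two-way additive chain have finite order $n$ and at least $2m$ active lags. Then there is $\lambda\ne1$ such that*
$$
\phi_r=(1-\lambda)\phi_r^{n-1},\qquad \psi_r=(1-\lambda)\psi_r^{n-1}\qquad(r<n).
$$
*Moreover, $\psi_n=\phi_n$, and $\phi_n=-\lambda$ outside $E_n$.*

*Proof.* Changing the letter $a_i$ moves the point $z_y=(P_y,Q_y)$. These moves span the subspace
$$
W_i=\{(G_i^{n-1}\xi,\;F_{n-i}^{n-1}\xi):\xi\in V\}\subset V\oplus V .
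$$
Put $W=\sum_iW_i$. By (4), at least $2m-1$ of the $W_i$ are nonzero. Since $\dim(V\oplus V)=2m-2$, some nonzero $W_i$ lies in the sum of the others. Fix this $i$, and let $w=(u,v)\ne0$ be one of the moves at position $i$.

Let $D(P,Q)$ be the left side of (5) minus the right side, regarded as a matrix-valued quadratic polynomial. Its second differential is
$$
B(w',w'')=Gv'\otimes v''+Gv''\otimes v'-u'\otimes Fu''-u''\otimes Fu',
$$
where $w'=(u',v')$ and $w''=(u'',v'')$. Mixed differences of $D(z_y)=0$ give $B(W_j,W_k)=0$ for $j\ne k$. By the choice of $i$, it follows that $B(W_i,W)=0$.

The derivative of $D$ along $w$ is therefore the same at all the points $z_y$. It is zero, because $D$ vanishes at both ends of the move and $B(w,w)=0$. Thus
$$
D(z_y+tw)=0\qquad\text{for all }y\text{ and all real }t. \tag{8}
$$

We claim that for some $\lambda$ the quantities
$$
\hat F(\beta,\alpha)=[F(e_\beta-P_y)+\lambda Q_y](\alpha),\qquad
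\hat G(\beta,\alpha)=[G(e_\alpha-Q_y)+\lambda P_y](\beta)
$$
do not depend on $y$.

*Suppose that $u\neq0$ and $v\ne0$.* The equation $B(w,w)=0$ reads $u\otimes Fu=Gv\otimes v$. Hence $Fu=\lambda v$ and $Gv=\lambda u$ for some $\lambda$. With this $\lambda$, Eq. (8) becomes
$$
(P_y+tu)(\beta)\,\hat F(\beta,\alpha)=(Q_y+tv)(\alpha)\,\hat G(\beta,\alpha).
$$
So $\hat F(\beta,\alpha)=\hat G(\beta,\alpha)=0$ unless $u(\beta)$ and $v(\alpha)$ have the same sign, zero being counted as a separate sign.

The vector $u$ has both positive and negative entries. For each $\alpha$ there is thus a $\beta$ such that $\hat F(\beta,\alpha)=0$ for all $y$. But the change of $\hat F(\beta,\alpha)$ with $y$ does not depend on $\beta$. Hence $\hat F$ does not depend on $y$. The same argument applies to $\hat G$.

*Suppose that $u=0$;* the case $v=0$ is its mirror image. From $B(w,W)=0$ we obtain first $Gv=0$, and then $Gv'=0$ for all $(u',v')\in W$.

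Assume that $Fu'\ne0$ for some $(u',v')\in W_j$. For $(u'',v'')\in W_k$ with $k\ne j$ we have
$$
u'\otimes Fu''+u''\otimes Fu'=0 .
$$
This forces $u''$ to be a multiple of $u'$, and then to be zero. So $j$ is the only backward lag of the approximation of order $n-1$. That approximation then consists of $j$ independent interlaced chains of order one, and $j$ is also its only forward lag. At most two of the subspaces $W_k$ are nonzero, a contradiction. Hence $Fu'=0$ on all of $W$, and the claim holds with $\lambda=0$.

The claim says that $FG_j^{n-1}=\lambda F_{n-j}^{n-1}$ and $GF_{n-j}^{n-1}=\lambda G_j^{n-1}$ for $0<j<n$. Equation (4) gives the asserted proportionality, and $\lambda\ne1$ because some lag below $n$ is active.

Averaging over $y$ gives $\hat F=p_\alpha(\phi_n+\lambda)$ and $\hat G=p_\beta(\psi_n+\lambda)$. Equation (5) becomes
$$
\frac{P_y(\beta)}{p_\beta}\,[\phi_n(\beta,\alpha)+\lambda]=\frac{Q_y(\alpha)}{p_\alpha}\,[\psi_n(\beta,\alpha)+\lambda].
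$$
A second averaging gives $\psi_n=\phi_n$. Where $\phi_n\ne-\lambda$, we have $P_y(\beta)/p_\beta=Q_y(\alpha)/p_\alpha$ for all $y$. This is the condition $(\beta,\alpha)\in E_n$. ∎

The condition just found is also a means of constructing chains.

**Lemma 3.** *Consider an additive chain of finite order, and define $E_n$ by (7) with $\psi=\phi$. If every $\phi_n$ is constant outside $E_n$, the chain is two-way additive with $\psi=\phi$.*

*Proof.* We use induction on the order $N$. With at most one active lag, the chain consists of interlaced chains of order one, and the assertion is Bayes' formula.

Otherwise, let $\phi_N=-\lambda$ outside $E_N$, and put
$$
S_y(\alpha)=1-\lambda+\sum_{r<N}\phi_r(y_{N-r},\alpha),\qquad
T_y(\beta)=1-\lambda+\sum_{r<N}\phi_r(\beta,y_r).
$$
For each $\alpha$ there is a $\beta$ with $(\beta,\alpha)\notin E_N$. If there were none, all the lower kernels would be independent of their first argument, and hence zero. Positivity of (1) now gives $S_y>0$, and averaging gives $\lambda<1$.

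The kernels $\phi_r/(1-\lambda)$, $r<N$, therefore define a chain of lower order. It is two-way additive by induction, with
$$
P_y(\beta)=\frac{p_\beta T_y(\beta)}{1-\lambda},\qquad Q_y(\alpha)=\frac{p_\alpha S_y(\alpha)}{1-\lambda}.
$$
On $E_N$ we have $T_y(\beta)=S_y(\alpha)$, and outside it $\phi_N+\lambda=0$. Consequently,
$$
P_y(\beta)\,p_\alpha\big[S_y(\alpha)+\lambda+\phi_N(\beta,\alpha)\big]
=Q_y(\alpha)\,p_\beta\big[T_y(\beta)+\lambda+\phi_N(\beta,\alpha)\big].
$$
Multiply by the probability of $y$ in the shorter chain. The result is a law of $(N+1)$-words whose two $N$-word marginals coincide. Its forward rule is (1), and its backward rule is (2) with $\psi=\phi$. ∎

We now describe the solutions. Divide $A$ into at least two classes, and let $c(\alpha)$ be the class of $\alpha$. Let $\sigma$ be a permutation of the classes that preserves their probabilities. Put
$$
\pi_j(\beta,\alpha)=\frac{\mathbf 1\{\sigma^jc(\beta)=c(\alpha)\}}{p(c(\alpha))}-1. \tag{9}
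$$
Call a kernel *$j$-internal* if it vanishes unless $\sigma^jc(\beta)=c(\alpha)$.

The chain with $\phi_{js}=\lambda\pi_j$ for $1\le j\le K$, and no other active lags, is a *twisted sliding Pólya urn*. For $\lambda>0$ it works as follows. With probability $K\lambda$, choose $j\le K$ uniformly and apply $\sigma^j$ to the class seen $js$ steps ago. Otherwise, draw a class afresh from $p$. Then draw a letter within the class, with probability proportional to $p$. For two letters and $\sigma=\mathrm{id}$, $s=1$, this is the step-wise chain of Ref. [4].

The main result of the paper is that long memory leaves little else.

**Theorem 2.** *Let an additive chain over $m$ letters have at least $3m$ active lags, possibly infinitely many. It is two-way additive if and only if its active lags are $s,2s,\dots,Ks$ for some finite $s,K$, and*
$$
\phi_{js}=\lambda\pi_j\quad(j\le K-2),\qquad
\phi_{(K-1)s}=\lambda\pi_{K-1}+\eta,\qquad
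\phi_{Ks}=\lambda'\pi_K+\eta'. \tag{10}
$$
*Here $\pi_j$ is given by (9) for some partition and permutation, $\lambda\ne0$, the kernel $\eta$ is $(K-1)$-internal, the kernel $\eta'$ is $K$-internal, and one of the following holds:*

- *(a) $\eta=0$;*
- *(b) $\lambda'=0$, and $\eta'(\beta,\alpha)=0$ unless both $\eta(\beta,\cdot)$ and $\eta(\cdot,\alpha)$ vanish identically.*

*For these chains $\psi_r=\phi_r$. They are reversible exactly when $\sigma^2=\mathrm{id}$ and $\eta,\eta'$ are symmetric.*

*Proof.* For sufficiency, take $\psi=\phi$ in (7). For $j<K$, the set $E_{js}$ contains all pairs with $\sigma^jc(\beta)=c(\alpha)$. The set $E_{Ks}$ contains those pairs with $\sigma^Kc(\beta)=c(\alpha)$ for which $\eta(\beta,\cdot)=0$ and $\eta(\cdot,\alpha)=0$. So Lemma 3 applies. Since $\psi=\phi$, reversibility is equivalent to the symmetry of all the kernels, which gives the last assertion.

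Necessity for finite order is deduced from Lemma 2 in Appendix B.

Finally, suppose that a two-way additive chain has infinitely many active lags. By summability, two of them, $r$ and $r'$, have $\max|\phi_r|\ne\max|\phi_{r'}|$. The CPF given $L$ letters differs from the sum (1) truncated at $L$ by at most $\sum_{j>L}\max|\phi_j|$. Hence $\phi_j^L\to\phi_j$ for each $j$.

For large $L$, the approximation of order $L$ therefore has at least $3m$ active lags, and $r,r'$ are active and are not among the last two. By Lemma 1 and the finite case, $\max|\phi_r^L|=\max|\phi_{r'}^L|$. Letting $L\to\infty$ gives a contradiction. ∎

## V. Discussion

A chain with at least $3m$ active lags cannot be two-way additive if $\max|\phi_r|$ differs at its first two active lags. In particular, exponentially decaying and power-law memory functions of such length always give irreversible chains, however small their amplitude. Theorem 2 also shows that Theorem 1 lists all reversible binary additive chains, since there are none of infinite order.

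If the operator $F_r$ at the first active lag is invertible, the classes in Theorem 2 are single letters and $\eta=\eta'=0$. The chain is then an urn in which only the weight of the last lag is free. Taking $p$ uniform and $\sigma$ a cycle of length $m\ge3$ gives chains that are two-way additive but irreversible. This cannot happen for two letters.

The required number of lags must grow linearly with $m$. Let $m=2R$, divide the letters into $R$ pairs, and choose arbitrary lags $r_1<\dots<r_R$. Let $\phi_{r_j}$ be a small nonzero kernel that vanishes unless both its arguments belong to the $j$th pair. Lemma 3 applies, so the chain is two-way additive with $m/2$ active lags in arbitrary positions.

We now return to the short-word CPF of Ref. [2].

**Proposition.** *Let an additive chain have finite order $N$, with $F_N$ invertible on $V$. The following are equivalent:*

1. *the CPF given $N-1$ letters is additive;*
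2. *the CPF given $L$ letters is additive for every $L$;*
3. *the approximation of order $N-1$ is two-way additive.*

*Proof.* Averaging (1) over the oldest letter gives, for $y=a_1^{N-1}$,
$$
Q_y-p=\sum_{r<N}F_rx_{N-r}+F_N(P_y-p).
$$
If $Q_y$ is additive, then so is $P_y$, and thus 1 implies 3. Lemma 1 shows that 3 implies 2, and 2 contains 1. ∎

Such chains are therefore obtained from a two-way additive chain by one further step of the first recursion in (4). For two letters the invertibility is automatic, and Theorem 1 describes all of them.

For the urn, the short-word CPF is explicit. Take $s=1$ and $d$ classes. By the proof of Lemma 3, the approximation of order $L\le K$ has kernels $\lambda_L\pi_j$, where $\lambda_{L-1}=\lambda_L/(1-\lambda_L)$. Thus
$$
\lambda_L=\frac{\kappa}{1+(L-1)\kappa},\qquad \kappa=\lambda_1 .
$$
Induction on $r$ shows that $(a_0,a_r)$ has the law $p_\beta p_\alpha[1+\kappa\pi_r(\beta,\alpha)]$ for $r\le K$. Since $\sum p_\beta p_\alpha\pi_r^2=d-1$, we obtain
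$$
E\sum_\alpha\frac{[P(\alpha\mid a_1^L)-p_\alpha]^2}{p_\alpha}
=(d-1)L\lambda_L\kappa=\frac{(d-1)L\kappa^2}{1+(L-1)\kappa}.
$$
Divided by $2\ln2$, the left side is the quadratic term in the expansion of $h_0-h_L$ used in Ref. [2]. The weak-correlation approximation made there replaces it by $(d-1)L\kappa^2$. For this chain, that replacement is accurate when $L|\kappa|\ll1$; smallness of $\kappa$ alone is not enough.

## VI. Conclusion and perspectives

(i) Under positivity and summability, we have determined the two-way additive chains for two letters and any order, and for $m$ letters and at least $3m$ active lags. All of them have finite order.

(ii) We have not classified the chains with $m\ge3$ letters and fewer than $3m$ active lags. Further families exist there. For example, Lemma 3 applies to the chain of order two with any symmetric $\phi_1$ and $\phi_2=\lambda[\mathbf 1\{\beta=\alpha\}/p_\alpha-1]$, whenever (1) is positive. The best threshold in Theorem 2 lies between about $m/2$ and $3m$.

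(iii) Positivity enters in (3) and in comparisons between all words of a given length. Chains with forbidden transitions are not covered.

## Appendix A

Here we prove Lemma 1. For any function $f$ on $A$, the bounded vectors $C_i=E[x_if(a_0)]$ satisfy $C_i=\sum_rF_rC_{i-r}$ for $i\ge1$. Taking the upper limit of the norms and using (3), we find that $C_i\to0$ as $i\to+\infty$. By stationarity, all pair covariances tend to zero in both directions.

Each coordinate of $x_i$ is thus bounded and asymptotically orthogonal to the coordinates of every fixed $x_j$. It follows that $x_i\to0$ weakly in $L^2$ as $|i|\to\infty$. In particular,
$$
M_i(y)=E(x_i\mid a_1^L=y)\longrightarrow0 .
$$
Conditioning Eqs. (1) and (2) on $y$ gives
$$
M_i=\sum_rF_rM_{i-r}\quad(i>L),\qquad M_i=\sum_rG_rM_{i+r}\quad(i<1).
$$

Let $d_i$ be a mixed second difference of $M_i(y)$ in two distinct positions of $y$. The vectors $d_i$ obey the same equations and tend to zero as $|i|\to\infty$. They vanish for $1\le i\le L$, where $M_i=e_{y_i}-p$.

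Suppose that they are not all zero, and let $i$ be the largest index at which $\|d_i\|$ is maximal. The case $i>L$ contradicts $\sum\|F_r\|<1$. The case $i<1$ contradicts $\sum\|G_r\|\le1$, because $\sup_{j>i}\|d_j\|<\|d_i\|$.

So all mixed second differences vanish, and every $M_i(y)$ is a sum of functions of single letters. The cases $i=L+1$ and $i=0$ prove the lemma.

## Appendix B

Here we prove necessity in Theorem 2 for finite order. Let the active lags be $r_1<\dots<r_R$, with $R\ge3m$.

Apply Lemma 2 successively to the chain and its approximations. Each application removes the last active lag and multiplies all the remaining kernels, in both directions, by the same nonzero number. Therefore $\psi_n=\phi_n$ for all $n\ge r_{2m}$, and for each active $n\ge r_{2m}$ there is $\lambda_n$ such that
$$
\phi_n=-\lambda_n\quad\text{outside }E_n. \tag{B1}
$$
We say that such a lag is of the *first kind* if $\lambda_n\ne0$, and of the *second kind* otherwise.

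Regard $X_r(\alpha)=\phi_r(\cdot,\alpha)$ and $Y_r(\beta)=\psi_r(\beta,\cdot)$ as random vectors on the probability space $(A,p)$.

**The two kinds.** For a lag $n$ of the first kind, the signed matrix $p_\beta p_\alpha(\phi_n+\lambda_n)/\lambda_n$ has both marginals $p$ and is supported on $E_n$. Summing it over the rectangles that make up $E_n$ gives the equality in law
$$
(Y_1,\dots,Y_{n-1})\overset{d}{=}(X_{n-1},\dots,X_1). \tag{B2}
$$

For a lag $t$ of the second kind and $i<t$,
$$
\sum_\alpha p_\alpha\phi_t(\beta,\alpha)\phi_i(\gamma,\alpha)
=\psi_{t-i}(\beta,\gamma)\sum_\alpha p_\alpha\phi_t(\beta,\alpha)=0 .
$$
Call an active lag $r$ *fresh* if $X_r$ is uncorrelated with every $X_i$, $i<r$. The lag $r_1$ is fresh, and so are all lags of the second kind. The centered functions on $A$ form a space of dimension $m-1$, so there are at most $m-1$ fresh lags. Hence at least two lags are of the first kind. Let $n<n'=n+s$ be the two largest.

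**The lags form a progression.** Equation (B2) for $n$ and $n'$ yields
$$
(X_1,\dots,X_{n-1})\overset{d}{=}(X_{1+s},\dots,X_{n-1+s}),\qquad X_s\overset{d}{=}Y_n\ne0. \tag{B3}
$$
For $0<r<n$, the lag $r$ is therefore active exactly when $r+s$ is. Also, $r$ is fresh whenever $r+s$ is.

Suppose that some $t$ with $n<t<n'$ is active. All such lags are of the second kind. So all the active lags below $n'$ that are not congruent to $n$ modulo $s$ are fresh, and there are at most $m-1$ of them. Those congruent to $n$ number $\lceil n/s\rceil\le\lceil t/s\rceil\le m-1$. This gives at most $2m-2$ active lags below $n'$, contrary to $n\ge r_{2m}$.

The active lags below $n'$ thus form a single residue class modulo $s$. It contains $s$, so $n=ks$ with $k\ge2m$. By (B2), the backward lags below $n'$ are the same. From now on, write $X_j,Y_j$ for $X_{js},Y_{js}$. We have
$$
(X_1,\dots,X_{k-1})\overset{d}{=}(X_2,\dots,X_k),\qquad
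(Y_1,\dots,Y_k)\overset{d}{=}(X_k,\dots,X_1). \tag{B4}
$$

**The classes.** The number of values of $(X_1,\dots,X_j)$ is nondecreasing in $j$ and at most $m$. For some $j<k$, the vector $X_{j+1}$ is therefore a function of its predecessors. By the shift invariance in (B4), $X_k$ is a function of $(X_1,\dots,X_{k-1})$. The sequence $Y_1,\dots,Y_k$ is also shift invariant, so $Y_k$ is a function of $(Y_1,\dots,Y_{k-1})$.

Let $\mathcal A$ and $\mathcal B$ be the partitions of $A$ by the values of $(Y_1,\dots,Y_{k-1})$ and $(X_1,\dots,X_{k-1})$, respectively. Each has at least two classes. By (B2), $E_n$ is the union of the rectangles $C\times\rho C$, where $\rho:\mathcal A\to\mathcal B$ is a bijection preserving probabilities.

The kernel $\phi_n=\psi_n$ is constant on every rectangle of $\mathcal A\times\mathcal B$. Put $\lambda=\lambda_n$ and
$$
\chi_C=\lambda\,[\mathbf 1_C/p(C)-1].
$$
Equation (B1) and the centering of $\phi_n$ give $X_k=\chi_C$ on $\rho C$, and $Y_k=\chi_{\rho C}$ on $C$. By (B4), all the $X_j$ and $Y_j$ with $j\le k$ have the same law. Comparing the values of $X_k$ and $Y_k$, we conclude that $\mathcal A=\mathcal B$.

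Each $X_j$ and $Y_j$ is constant on the classes and takes as many values as there are classes. Hence, on a class $C$,
$$
X_j=\chi_{\sigma_j^{-1}C},\qquad Y_j=\chi_{\tau_jC},
$$
where the permutations $\sigma_j,\tau_j$ preserve probabilities and $\sigma_k=\tau_k=\rho$.

The definition of $E_n$ gives $\sigma_{k-i}\tau_i=\rho$ for $0<i<k$. Since $n'$ is of the first kind, every letter has a partner in $E_{n'}$. So $\sigma_{k+1-i}\tau_i$ is the same permutation $\rho'$ for all $1\le i\le k$.

Put $\sigma=\rho'\rho^{-1}$. The case $i=k$ gives $\sigma_1=\sigma$, and the other cases give $\sigma_{j+1}=\sigma\sigma_j$. Thus $\sigma_j=\tau_j=\sigma^j$, that is,
$$
\phi_{js}=\psi_{js}=\lambda\pi_j\qquad(j\le k).
$$
Moreover, $E_{n'}=\{\sigma^{k+1}c(\beta)=c(\alpha)\}$. By (B1), $\phi_{n'}$ is $\lambda_{n'}\pi_{k+1}$ plus a $(k+1)$-internal kernel. If $n'$ is the last active lag, we have reached case (a) with $K=k+1$.

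**The last lag.** Let $t>n'$ be active, and hence of the second kind. Choose $(\beta,\alpha)$ with $\phi_t(\beta,\alpha)\ne0$. This pair lies in $E_t$, so
$$
\phi_{t-s}(\cdot,\alpha)=\psi_s(\beta,\cdot)=\chi_{\sigma c(\beta)}. \tag{B5}
$$
The function on the right vanishes nowhere. In particular, $t-s$ is active and exceeds $n$.

If $t-s>n'$, this lag is of the second kind, and (B5) puts the whole column $A\times\{\alpha\}$ inside $E_{t-s}$. Then $\psi_s$ would be independent of its first argument, which is false. So $t=n'+s$ is the only possible further lag, and we put $K=k+2$.

Condition (7) with $i=2s$ gives $\sigma^Kc(\beta)=c(\alpha)$. Hence $\eta'=\phi_t$ is $K$-internal. Write $\phi_{n'}=\lambda_{n'}\pi_{K-1}+\eta$. Evaluating (B5) outside the class $\sigma c(\beta)$ gives $\lambda_{n'}=\lambda$, and then (B5) gives $\eta(\cdot,\alpha)=0$. Condition (7) with $i=n'$ gives $\eta(\beta,\cdot)=0$. This is case (b), and the proof is complete.
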